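\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Superlinear convergence of the proximal BFGS method for multiobjective optimization without second derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the unmodified proximal BFGS method with the Armijo line search for strongly convex multiobjective composite problems in $\R^n$. The smooth terms are only required to have Lipschitz gradients. We assume no Hessians, no Dennis--Mor\'e condition and no bounds on the matrices. We prove that, for almost every linear perturbation of the problem and almost every Pareto point, all runs tending to that point have error at most $k^{-(\gamma-o(1))k}$. Here $\gamma=1/\max\{n,3\}$ for smooth problems, and $\gamma=1/\max\{n+2,6\}$ for arbitrary convex nonsmooth terms. For a single objective the result covers every run. It also gives generic superlinear convergence of BFGS on the Moreau envelope of an arbitrary strongly convex problem. Finally, we construct runs with error $k^{-(1/n+o(1))k}$ for a set of perturbations of positive measure. Hence $1/n$ is the exact generic exponent of BFGS on smooth problems in every dimension $n\ge3$.
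\end{abstract}

\section{Introduction}

We study multiobjective composite optimization problems (MCOPs) of the form
\begin{equation}\tag{MCOP}
\min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_j=f_j+g_j,
\end{equation}
where each $f_j$ is strongly convex with a Lipschitz gradient and each $g_j$ is convex.

The multiobjective steepest descent and Newton methods \cite{FS,FDS} were carried over to MCOPs by Tanabe et al.\ \cite{TFY} and Ansary \cite{An}. Peng et al.\ \cite{PRY} replaced the Hessians by quasi-Newton matrices. Subsequently, Jiang \cite{J} proposed a proximal BFGS algorithm with a nonmonotone line search and gave a superlinear convergence theorem for it. That theorem assumes continuous Hessians, uniformly positive definite matrices and the Dennis--Mor\'e condition. The recent theorem of Chen and Yang \cite{CY} also assumes Hessian continuity and a condition of Dennis--Mor\'e type. For smooth problems, Prudente and Souza \cite{PS} derived this condition from stronger regularity of the Hessians.

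Thus a method designed to avoid second derivatives is justified by assuming that they exist and behave well. The same is true for one objective. The classical BFGS theorems \cite{Po,BN} need a H\"older or Dini condition on the Hessian, and a square-Dini condition is used in \cite{NTA}. Griewank \cite{Gr} obtained R-superlinear convergence when the gradient is strictly differentiable at the minimizer. The explicit rates of the form $k^{-ck}$ in \cite{RN,JJM,WFO} need a Lipschitz Hessian or a form of self-concordance.

This matters for the question that closes \cite{J}, namely whether MCOPs can be solved by quasi-Newton steps on a Moreau envelope, as Lin et al.\ \cite{LMH} do for one objective. A Moreau envelope has a Lipschitz gradient and in general no further smoothness. Accordingly, the rate in \cite{LMH} is linear, and the superlinear results in \cite{BGLS,MSQ,BQ} impose extra regularity at the solution.

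In this paper, we show that BFGS generically needs no such regularity. As in \cite{DL}, ``generic'' refers to the tilted problems (MCOP$_v$), in which every $f_j$ is replaced by $f_j-\langle v,\cdot\rangle$, for almost every $v\in\R^n$. We measure the speed of a sequence $x^k\to x^*$ by its \emph{exponent}
\[
\liminf_{k\to\infty}\frac{-\ln\|x^k-x^*\|}{k\ln k}.
\]
An exponent of at least $\gamma$ means that $\|x^k-x^*\|\le k^{-(\gamma-o(1))k}$.

Firstly, every run converges to a Pareto optimum. It does so R-superlinearly if the gradients $\nabla f_j$ are differentiable at that one point (Theorems \ref{t:global} and \ref{t:point}).

Secondly, for almost every $v$, and without any second-order hypothesis, the exponent is at least $1/\max\{n,3\}$ if $g_j=0$, and at least $1/\max\{n+2,6\}$ in general. Only runs tending to an exceptional set of Pareto points are excluded. This set has $(m-1)$-dimensional measure zero, and it is empty if $m=1$ (Theorems \ref{t:smooth} and \ref{t:comp}, Corollary \ref{c:pareto}). A generic answer to the question about Moreau envelopes follows (Corollary \ref{c:moreau}).

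Thirdly, the dependence on the dimension is real. The exponent $1/n$ is attained for a set of tilts of positive measure, even on a $C^2$ function (Theorem \ref{t:sharp}). To our knowledge, these superlinear results are new already for classical BFGS with one objective.

The proof rests on a fact from harmonic analysis: near almost every point, a Lipschitz map is nearly affine at most scales \cite{Do}. The affine map changes with the scale, so BFGS has to follow a moving target. The Byrd--Nocedal potential \cite{BN} can be multiplied by a constant whenever the target moves. We use a potential for which the cost of a move is additive, together with a matching merit function.

Section 2 collects preliminary results. Section 3 treats the line search and the BFGS update, and Section 4 states the algorithm. The convergence theorems are proved in Section 5, and the matching example is built in Section 6.

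\section{Preliminaries}

Let $\Lambda_m=\{1,\dots,m\}$, and let $\Delta_m$ be the unit simplex. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on symmetric matrices. We write $\|x\|_P^2=x^TPx$ for $P\succeq0$, $\|\cdot\|_F$ for the Frobenius norm and $|S|$ for Lebesgue measure. For $\lambda\in\Delta_m$ put $F_\lambda=\sum_j\lambda_jF_j$, and define $f_\lambda,g_\lambda,B_\lambda$ likewise. The following assumption is in force throughout.

\begin{assumption}
Each $f_j:\R^n\to\R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and each $g_j:\R^n\to\R$ is convex.
\end{assumption}

Put $\kappa=L/\mu$ and $\A=\{A=A^T:\mu I\preceq A\preceq LI\}$. A point $x^*$ is Pareto optimal if no $x$ satisfies $F(x)\preceq F(x^*)$ and $F(x)\ne F(x^*)$. By strong convexity, the Pareto optima of (MCOP$_v$) are exactly the points
\[
x_\lambda(v)=\arg\min_x\{F_\lambda(x)-\langle v,x\rangle\},\qquad\lambda\in\Delta_m.
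\]

Given $x$ and positive definite $B_1,\dots,B_m$, let $d$ be the solution and $\theta$ the value of
\begin{equation}\label{sub}
\min_d\max_{j\in\Lambda_m}\Big\{\nabla f_j(x)^Td+\tfrac12d^TB_jd+g_j(x+d)-g_j(x)\Big\}.
\end{equation}
The optimality conditions give $\lambda\in\Delta_m$ with
\begin{equation}\label{kkt}
\begin{gathered}
-\nabla f_\lambda(x)-B_\lambda d\in\partial g_\lambda(x+d),\\
\theta=\nabla f_\lambda(x)^Td+\tfrac12d^TB_\lambda d+g_\lambda(x+d)-g_\lambda(x).
\end{gathered}
\end{equation}
Add the subgradient inequality for $g_\lambda$ at $x+d$ to the strong convexity inequality for $f_\lambda$ at $x$. This gives, for all $z$,
\begin{equation}\label{lower}
F_\lambda(z)\ge F_\lambda(x)+\theta+\tfrac12d^TB_\lambda d-(B_\lambda d)^T(z-x)+\tfrac\mu2\|z-x\|^2 .
\end{equation}
In particular, $z=x$ yields $\theta\le-\frac12d^TB_\lambda d$.

For a tuple $P=(P_1,\dots,P_m)$ of positive semidefinite matrices define
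\[
u(x,P)=\max_z\min_{j\in\Lambda_m}\Big\{F_j(x)-F_j(z)-\tfrac12\|z-x\|_{P_j}^2\Big\}\ge0,\qquad u(x)=u(x,0).
\]
When all $P_j$ equal one multiple of $I$, these are merit functions of Tanabe et al.\ \cite{TFY2}.

\begin{lemma}\label{l:merit}
(a) If $t\ge1$ and $\mu I+P_j\preceq t(\mu I+P_j')$ for all $j$, then $u(x,P')\le t\,u(x,P)$.

(b) If $F(x')\preceq F(x)$ and $P_j(x'-x)=0$ for all $j$, then $\frac\mu8\|x'-x\|^2\le u(x,P)$.

(c) If $F_\lambda(z)\ge F_\lambda(x)-a+\sum_j\lambda_j\xi_j^T(z-x)+\frac\mu2\|z-x\|^2$ for all $z$, then
\[
u(x,P)\le a+\tfrac12\sum_j\lambda_j\|\xi_j\|^2_{(\mu I+P_j)^{-1}}.
\]
\end{lemma}

\begin{proof}
The function $h_j(d)=F_j(x+d)-F_j(x)-\frac\mu2\|d\|^2$ is convex and vanishes at $0$. Hence
\[
h_j(d/t)+\tfrac12\|d/t\|^2_{\mu I+P_j}\le t^{-1}\big(h_j(d)+\tfrac12\|d\|^2_{\mu I+P_j'}\big),
\]
which gives (a). For (b), take $z=(x+x')/2$. For (c), bound the minimum over $j$ by the $\lambda$-average. Then maximize each term $-\xi_j^T(z-x)-\frac12\|z-x\|^2_{\mu I+P_j}$ separately.
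\end{proof}

Next we describe how a Lipschitz map $\phi:\R^n\to\R^{n'}$ is approximated by affine maps. For $i\ge0$ let $Q_i(z)$ be the dyadic cube of side $2^{-i}$ containing $z$, and let $3Q_i(z)$ be its closed concentric triple. Let $T_i(z)$ be the mean of $D\phi$ over $Q_i(z)$, and put
\[
\beta_i(z)=2^i\max_{z',z''\in3Q_i(z)}\|\phi(z')-\phi(z'')-T_i(z)(z'-z'')\|.
\]
Given $\delta>0$, set $\bar T_{-1}=T_0$. Let $\bar T_i=T_i$ if $\|T_i-\bar T_{i-1}\|_F>\delta$, and $\bar T_i=\bar T_{i-1}$ otherwise. Thus $\|T_i-\bar T_i\|_F\le\delta$, and every nonzero jump of $\bar T_i$ exceeds $\delta$.

The next lemma combines a form of Dorronsoro's estimate \cite{Do}, the usual bound on the jumps of a martingale, and the John--Nirenberg argument \cite{JN}. We include a proof of the version that we need.

\begin{lemma}\label{l:diff}
Let $p>\max\{n,2\}$ and $Y=\sum_{i\ge0}Y_i$, where $Y_i=\beta_i^p+\|\bar T_i-\bar T_{i-1}\|_F^2$. For every unit dyadic cube $Q$ and every $t\ge0$,
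\[
|\{z\in Q:Y(z)>t\}|\le2e^{-ct}.
\]
Here $c>0$ depends only on $n,n',p$ and a bound on the Lipschitz constant of $\phi$.
\end{lemma}

\begin{proof}
It suffices to find $M$ such that, for every dyadic cube $Q$ of side $2^{-i_0}\le1$,
\begin{equation}\label{carl}
\int_Q\sum_{i\ge i_0}Y_i\le M|Q|.
\end{equation}
Indeed, $\{Y>t\}$ is the disjoint union of the cubes on which the partial sums of $Y$ first exceed $t$. By \eqref{carl} and Markov's inequality, $Y>t+2M$ on at most half of each such cube. Iterating gives the lemma.

On $Q$, the sequence $(T_i)_{i\ge i_0}$ is a bounded martingale. The levels $i_1<i_2<\cdots$, not less than $i_0$, at which $\bar T_i$ jumps are stopping times. The first jump is bounded, and the later ones equal $T_{i_{l+1}}-T_{i_l}$. Orthogonality of stopped martingale increments therefore bounds the jump terms in \eqref{carl}.

For the terms $\beta_i^p$, rescale so that $i_0=0$. Subtract a constant from $\phi$ and multiply it by a cutoff equal to $1$ on $3Q$, so that $\|D\phi\|_\infty+\|D\phi\|_2\le C$. Let $\phi_l$ be the convolution of $\phi$ with an even mollifier of radius $2^{-l}$. Put
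\[
h_l=\phi_{l+1}-\phi_l,\qquad b_l=2^l\|h_l\|+\|Dh_l\|+2^{-l}\|D^2\phi_l\|\quad\text{(pointwise)}.
\]
Then $b_l\le C$. By Plancherel's theorem,
\[
\int b_l^2\le C\int\min\{2^{-l}\|\xi\|,2^l/\|\xi\|\}^2\,\|\xi\|^2\|\hat\phi(\xi)\|^2\,d\xi .
\]
Hence $\sum_l\int b_l^p\le C\sum_l\int b_l^2\le C$.

Let $Q'\subset Q$ have side $2^{-i}$, and put $a=1-n/p>0$. By the Sobolev--Poincar\'e inequality, $\phi_i$ is within $C2^{-ia}\|b_i\|_{L^p(3Q')}$ of an affine map on $3Q'$. Morrey's inequality on subcubes of side $2^{-l}$ gives $\max_{3Q'}\|h_l\|\le C2^{-la}\|b_l\|_{L^p(3Q')}$ for $l\ge i$. So $\phi=\phi_i+\sum_{l\ge i}h_l$ is within
\[
E=C\sum_{l\ge i}2^{-la}\|b_l\|_{L^p(3Q')}
\]
of an affine map on $3Q'$. By the divergence theorem, the slope of this map differs from $T_i$ by at most $C2^iE$. Thus $\beta_i\le C2^iE$ on $Q'$, and H\"older's inequality gives
\[
\beta_i^p|Q'|\le C\sum_{l\ge i}2^{-(l-i)a}\int_{3Q'}b_l^p .
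\]
Summing over $Q'$ and $i$ proves \eqref{carl}.
\end{proof}

\section{Line Search and BFGS Update}

Fix $\rho,\tau\in(0,1)$ and suppose that $d\ne0$. The step size $\alpha$ is the largest number in $\{1,\rho,\rho^2,\dots\}$ such that
\begin{equation}\label{armijo}
F_j(x+\alpha d)\le F_j(x)+\tau\alpha\theta\quad\text{for all }j\in\Lambda_m .
\end{equation}
The descent lemma and the convexity of $g_j$ give
\begin{equation}\label{desc}
F_j(x+td)\le F_j(x)+t\theta+\tfrac L2t^2\|d\|^2,\qquad0\le t\le1.
\end{equation}
Therefore the line search terminates, and
\begin{equation}\label{step}
\alpha\ge\min\Big\{1,\frac{2\rho(1-\tau)|\theta|}{L\|d\|^2}\Big\},\qquad
\alpha<1\ \Longrightarrow\ |\theta|\le\frac{L\|d\|^2}{2(1-\tau)}.
\end{equation}

For $B\succ0$ and $s^Ty>0$ we split the BFGS update into two stages:
\begin{equation}\label{bfgs}
B^\circ=B-\frac{Bss^TB}{s^TBs},\qquad B^+=B^\circ+\frac{yy^T}{s^Ty}.
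\end{equation}
Recall that $B^\circ\succeq0$, $B^\circ s=0$ and $\det B^+=\det B\cdot s^Ty/s^TBs$.

For a parameter $\zeta\in(0,1]$ let
\[
\psi(b)=\Big(1+\frac1\zeta\Big)\ln\frac{1+\zeta b}{1+\zeta}-\ln b,\qquad\Psi(A,B)=\sum_{l=1}^n\psi(b_l),
\]
where $b_1,\dots,b_n$ are the eigenvalues of $A^{-1}B$. This is a multiple of the log-determinant $\alpha$-divergence \cite{CM}, and it tends to the potential of \cite{BN} as $\zeta\to0$. A log-determinant potential was used for quasi-Newton rates in \cite{RN}.

Since $\psi'(b)=(b-1)/(b(1+\zeta b))$, we have $\psi\ge0$ and $|b\psi'(b)|\le1/\zeta$. Replacing $A\in\A$ by $A'\in\A$ changes the logarithm of each ordered eigenvalue $b_l$ by at most $\|A-A'\|/\mu$. Hence, \emph{for every} $B\succ0$,
\begin{equation}\label{switch}
|\Psi(A,B)-\Psi(A',B)|\le\frac n{\zeta\mu}\|A-A'\|.
\end{equation}

\begin{lemma}\label{l:bfgs}
Let $A\in\A$, $B\succ0$ and $s^Ty\ge\mu\|s\|^2>0$. Put $q=s^TBs/s^TAs$. There is $\omega\ge0$ such that the following hold with $t=\kappa(2\omega+4)$.

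(a) $\Psi(A,B^+)\le\Psi(A,B)-\omega+\|y-As\|^2/(\mu^2\|s\|^2)$.

(b) $q\ge e^{-\omega-2}$, \ $\|Bs\|^2_{(\mu I+\zeta B)^{-1}}\le t\,s^TBs$, \ and \ $\mu I+\zeta B\preceq e^{\zeta t}(\mu I+\zeta B^\circ)$.

(c) If $\omega\le\Omega$, then $(q-1)^2\le C\omega$ and $\|(B-A)s\|^2_{(\mu I+\zeta B)^{-1}}\le C\omega\|s\|^2$, where $C$ depends only on $\Omega,\zeta,\mu,L$.
\end{lemma}

\begin{proof}
Replace $B,s,y$ by $A^{-1/2}BA^{-1/2},A^{1/2}s,A^{-1/2}y$ and scale $(s,y)$, so that $A=I$ and $\|s\|=1$. Put $a=s^TB(I+\zeta B)^{-1}s$ and $\nu=\ln(q/a)$. Jensen's inequality gives $a\le q/(1+\zeta q)$. Define
\begin{equation}\label{omega}
\omega=\Big(1+\frac1\zeta\Big)\big(\nu-\ln(1+\zeta)\big)-\ln q
=\psi(q)+\Big(1+\frac1\zeta\Big)\ln\frac q{(1+\zeta q)a}.
\end{equation}
Both terms on the right are nonnegative. The rank-one determinant formula gives
\begin{equation}\label{det}
\frac{\det(I+\zeta B^\circ)}{\det(I+\zeta B)}=1-\frac\zeta q\|Bs\|^2_{(I+\zeta B)^{-1}}=\frac aq=e^{-\nu},
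\end{equation}
and also $\det(I+\zeta B^+)\le(1+\zeta\|y\|^2/s^Ty)\det(I+\zeta B^\circ)$. Using $\ln r\le r-1$ twice, we obtain
\[
\Psi(I,B^+)-\Psi(I,B)+\omega\le\Big(1+\frac1\zeta\Big)\ln\frac{1+\zeta\|y\|^2/s^Ty}{1+\zeta}+\ln\frac1{s^Ty}\le\frac{\|y-s\|^2}{s^Ty}.
\]
In the original variables the last quotient is $\|y-As\|^2_{A^{-1}}/s^Ty$. This proves (a).

Since $(1+1/\zeta)\ln(1+\zeta)\le2$, formula \eqref{omega} gives $\omega\ge-2-\ln q$ and $\omega\ge\nu/\zeta-\ln a-2$. The bound $a\le q/(1+\zeta q)$ implies $\zeta a\le1-a/q\le\nu$. Hence $\ln a\le\nu/(2\zeta)$, and so $\nu/\zeta\le2\omega+4$. The two matrices in \eqref{det} differ by rank one. In the original variables, \eqref{det} therefore gives
\[
\|Bs\|^2_{(A+\zeta B)^{-1}}\le(\nu/\zeta)\,s^TBs,\qquad\zeta(B-B^\circ)\preceq(e^\nu-1)(A+\zeta B^\circ).
\]
Now (b) follows from $A\preceq\kappa\mu I$ and $1+\kappa(e^\nu-1)\le e^{\kappa\nu}$.

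If $\omega\le\Omega$, then $\psi(q)\le\Omega$ confines $q$ to a compact subset of $(0,\infty)$. There $(q-1)^2\le C\psi(q)\le C\omega$. The last term of \eqref{omega} is at most $\omega$, and $q/(1+\zeta q)\le1/\zeta$, so $q/(1+\zeta q)-a\le\omega$. In the normalized variables, apply the identity
\[
\frac b{1+\zeta b}=\frac{b+\zeta}{(1+\zeta)^2}-\frac{\zeta(b-1)^2}{(1+\zeta)^2(1+\zeta b)}
\]
to the number $q$ and to the matrix $B$. It yields $\|(B-I)s\|^2_{(I+\zeta B)^{-1}}\le(q-1)^2+4\omega/\zeta$. Returning to the original variables proves (c).
\end{proof}

\section{Proximal quasi-Newton method for MCOPs}

We analyze the following method.

\medskip
\noindent\begin{tabular}{p{0.96\textwidth}}
\hline
\textbf{Algorithm 1} Proximal BFGS method for MCOPs\\
\hline
\textbf{Step 1} Choose $x^0\in\R^n$, matrices $B_j^0\succ0$ and $\rho,\tau\in(0,1)$. Set $k=0$.\\
\textbf{Step 2} Solve \eqref{sub} with $x=x^k$ and $B_j=B_j^k$ to obtain $d^k$ and $\theta_k$. If $d^k=0$, stop.\\
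\textbf{Step 3} Find $\alpha_k$ by \eqref{armijo}. Set $s^k=\alpha_kd^k$ and $x^{k+1}=x^k+s^k$.\\
\textbf{Step 4} For each $j$, obtain $B_j^{k+1}$ from $B_j^k$ by \eqref{bfgs}, with $s=s^k$ and $y=y_j^k:=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$.\\
\textbf{Step 5} Increase $k$ by one and go to Step 2.\\
\hline
\end{tabular}
\medskip

This is the algorithm of \cite{J} with unit trial step and with its averaging weight $\eta$ set to zero, so that the line search is monotone. For $m=1$ and $g_1=0$ it is classical BFGS with backtracking. If it stops, then $x^k$ is Pareto optimal by \eqref{kkt}. A \emph{run} means an infinite sequence generated from any initial data.

\section{Convergence Analysis}

Fix a run. We compare $B_j^k$ with matrices $A_j^k\in\A$, which are used only in the analysis and may be chosen freely. The constants $C,c>0$ may depend on the problem and on the run. They do not depend on $k$, on the horizon $N$ or on the $A_j^k$.

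Let $\omega_k$ be the sum over $j$ of the numbers $\omega$ that Lemma \ref{l:bfgs} assigns to $(A_j^k,B_j^k,s^k,y_j^k)$. Put
\[
\varepsilon_k=\min\Big\{2L,\ \max_j\max_{0\le t\le1}\frac{\|\nabla f_j(x^k+td^k)-\nabla f_j(x^k)-tA_j^kd^k\|}{\|s^k\|}\Big\},
\]
\[
w_k=\omega_k+\varepsilon_k^2,\qquad t_k=\kappa(2\omega_k+4),\qquad\sigma_k=u(x^k,\zeta B^k),\qquad\Omega=8m\kappa^2 .
\]
Note that $\|y_j^k-A_j^ks^k\|\le\varepsilon_k\|s^k\|$. Lemma \ref{l:bfgs}(a) and \eqref{switch} give
\begin{equation}\label{budget}
\sum_{k<N}\omega_k\le C(1+V)+\frac m{\mu^2}\sum_{k<N}\varepsilon_k^2,\qquad V:=\sum_{k<N-1}\max_j\|A_j^{k+1}-A_j^k\|.
\end{equation}
Each update increases $\|B_j^k\|$ by at most $\kappa L$. Hence Lemma \ref{l:merit}(a) gives
\begin{equation}\label{usigma}
u(x^k)\le C(k+1)\sigma_k .
\end{equation}

\begin{lemma}\label{l:decay}
There are $\zeta\in(0,1]$ and $c_0>0$, depending only on $m,\kappa,\rho,\tau$, with the following properties.

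(a) $\sigma_{k+1}\le e^{\zeta t_k}\sigma_k$ and $\frac\mu8\|s^k\|^2\le e^{\zeta t_k}\sigma_k$. Moreover, $\zeta\kappa(4\Omega+4)=c_0$.

(b) If $\sum_{i=k}^{l-1}\omega_i\le2\Omega(l-k)$, then $\sigma_l\le e^{-2c_0(l-k)}\sigma_k$.

(c) If $\omega_k\le\Omega$, then $\|d^k\|\le C\|s^k\|$ and $\sigma_{k+1}\le Cw_k\|s^k\|^2$.
\end{lemma}

\begin{proof}
Let $B^\circ$ be the tuple of intermediate matrices \eqref{bfgs} at iteration $k$. Lemmas \ref{l:merit}(a) and \ref{l:bfgs}(b) give
\begin{equation}\label{circ}
u(x,\zeta B^{k+1})\le u(x,\zeta B^\circ)\le e^{\zeta t_k}u(x,\zeta B^k)\quad\text{for all }x.
\end{equation}
Since $B_j^\circ s^k=0$, we have $\|z-x^{k+1}\|_{B_j^\circ}=\|z-x^k\|_{B_j^\circ}$ for all $z$. Thus \eqref{armijo} yields
\begin{equation}\label{rec}
\sigma_{k+1}\le u(x^k,\zeta B^\circ)-\tau\alpha_k|\theta_k|\le e^{\zeta t_k}\sigma_k-\tau\alpha_k|\theta_k|.
\end{equation}
Together with Lemma \ref{l:merit}(b) for $P=\zeta B^\circ$, this proves the two inequalities in (a).

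Apply Lemma \ref{l:merit}(c) to \eqref{lower}, with $\xi_j=-B_j^kd^k$. By Lemma \ref{l:bfgs}(b),
\begin{equation}\label{theta}
\sigma_k\le(1+t_k)|\theta_k|,\qquad|\theta_k|\ge\tfrac12(d^k)^TB_\lambda^kd^k\ge\tfrac\mu2e^{-\omega_k-2}\|d^k\|^2 .
\end{equation}
So \eqref{step} gives $\alpha_k\ge c_1e^{-\omega_k}$, where $c_1=\rho(1-\tau)/(e^2\kappa)$. Substituting in \eqref{rec}, we obtain
\[
\ln\frac{\sigma_{k+1}}{\sigma_k}\le\zeta t_k-H(\omega_k),\qquad H(\omega):=\frac{\tau c_1e^{-\omega-\kappa(2\omega+4)}}{1+\kappa(2\omega+4)}.
\]
The function $H$ is positive, decreasing and independent of $\zeta$. Choose $c_0=H(4\Omega)/6$ and $\zeta=c_0/(\kappa(4\Omega+4))$. Under the hypothesis of (b), the mean of $\zeta t_i$ is at most $c_0$, and at least half of the indices satisfy $\omega_i\le4\Omega$. This proves (b).

Let $\omega_k\le\Omega$. The lower bound on $\alpha_k$ gives $\|d^k\|\le C\|s^k\|$. If $\alpha_k=1$, then $\sum_j\lambda_j(y_j^k-B_j^ks^k)\in\partial F_\lambda(x^{k+1})$ by \eqref{kkt}. Hence \eqref{circ} and Lemmas \ref{l:merit}(c) and \ref{l:bfgs}(c) give
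\[
\sigma_{k+1}\le C\max_j\|y_j^k-B_j^ks^k\|^2_{(\mu I+\zeta B_j^k)^{-1}}\le Cw_k\|s^k\|^2 .
\]
If $\alpha_k<1$, then $\sigma_{k+1}\le C|\theta_k|\le C\|s^k\|^2$ by \eqref{theta} and \eqref{step}. It remains to show that $w_k\ge c$ in this case. When $\varepsilon_k<2L$, integration along $d^k$ and Lemma \ref{l:bfgs}(c) give
\[
F_j(x^k+d^k)-F_j(x^k)\le\theta_k+\tfrac12(d^k)^T(A_j^k-B_j^k)d^k+\varepsilon_k\|d^k\|^2\le\theta_k+C\sqrt{w_k}\,|\theta_k| .
\]
So the unit step is accepted whenever $w_k$ is small enough.
\end{proof}

This value of $\zeta$ is fixed from now on. We first obtain global convergence.

\begin{theorem}\label{t:global}
Every run converges R-linearly to a Pareto optimum $x^*$. Moreover, $u(x^k)$ is nonincreasing, $F(x^*)\preceq F(x^k)$ and $\|x^k-x^*\|^2\le8u(x^k)/\mu$.
\end{theorem}

\begin{proof}
Take $A_j^k=\mu I$. By \eqref{budget}, $\sum_{k<N}\omega_k\le C+\Omega N/2$. So Lemma \ref{l:decay}(b) and \eqref{usigma} show that $u(x^N)\to0$ R-linearly. For $l\ge k$ we have $F(x^l)\preceq F(x^k)$. Hence $u(x^l)\le u(x^k)$, and $\|x^l-x^k\|^2\le8u(x^k)/\mu$ by Lemma \ref{l:merit}(b). Thus the run has a limit $x^*$ with the stated bounds, and $u(x^*)=0$. By Lemma \ref{l:merit}(b) again, $F(z)\preceq F(x^*)$ forces $z=x^*$.
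\end{proof}

Put $r_k=\sup_{i\ge k}\|x^i-x^*\|$, which is positive and decreases to zero. Let $S_k$ be the segment $[x^k,x^k+d^k]$, and define
\[
e_k=\frac1{r_k}\max_j\max_{x\in S_k}\|\nabla f_j(x)-\nabla f_j(x^*)-A_j^k(x-x^*)\| .
\]
A small $e_k$ says nothing about the secant pair when the step is much shorter than $r_k$. The next proposition, our basic inequality, shows that such steps can be ignored.

\begin{proposition}\label{p:basic}
There are constants $R,C,c>0$ with the following property. For every $N\ge2$ and every choice of the $A_j^k$, there is a set $G\subset\{0,\dots,N-1\}$ such that:

(a) for $k\in G$, the segment $S_k$ lies within $Rr_k$ of $x^*$, and $u(x^{k+1})\le CNr_k^2$;

(b) $r_i\le Ce^{-c(i-k)}r_k$ whenever $k\in G$ and $k\le i\le N$;

(c) with $V$ as in \eqref{budget},
\[
\|x^N-x^*\|^2\le\Big[\frac CN\Big(\ln N+V+\sum_{k\in G}e_k^2\Big)\Big]^N .
\]
\end{proposition}

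\begin{proof}
Call $k<N$ \emph{regular} if $\sum_{i=k}^{l-1}\omega_i\le\Omega(l-k)$ for all $l$ with $k<l\le N$. Take the first irregular index and an interval $[k,l)$ that violates this condition, and continue in the same way from $l$. The resulting disjoint intervals cover all irregular indices. Hence there are at most $\Omega^{-1}\sum_{k<N}\omega_k$ of them.

Since $m\varepsilon_k^2/\mu^2\le\Omega/2$, the irregular indices contribute at most $\frac12\sum_{k<N}\omega_k$ to the right side of \eqref{budget}. Absorbing this term gives
\begin{equation}\label{W}
W:=\sum_{k<N}w_k\le C\Big(1+V+\sum_{k\text{ regular}}\varepsilon_k^2\Big).
\end{equation}

Let $G$ consist of the regular indices $k\le N-c_0^{-1}\ln N$, and let $k\in G$. Then $\omega_k\le\Omega$, so $\sigma_{k+1}\le C\|s^k\|^2$ by Lemma \ref{l:decay}(c). By regularity, Lemma \ref{l:decay}(b) applies to each interval $[k+1,i)$. Therefore
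\[
\sigma_i\le Ce^{-2c_0(i-k)}\|s^k\|^2,\qquad k<i\le N.
\]
For $k<i<N$, regularity also gives $\omega_i\le2\Omega(i-k)$, and hence $\zeta t_i\le c_0(i-k)$. So $\|s^i\|^2\le Ce^{-c_0(i-k)}\|s^k\|^2$ by Lemma \ref{l:decay}(a). Theorem \ref{t:global}, \eqref{usigma} and the restriction on $k$ give
\[
r_N^2\le CN\sigma_N\le Ce^{-c_0(N-k)}\|s^k\|^2 .
\]
Since $r_i\le r_N+\sum_{l=i}^{N-1}\|s^l\|$, we conclude that
\begin{equation}\label{tail}
r_i\le Ce^{-c_0(i-k)/2}\|s^k\|,\qquad k\le i\le N.
\end{equation}
Also $\|s^k\|\le2r_k$ and $\|d^k\|\le C\|s^k\|$. With \eqref{usigma}, this proves (a) and (b).

Taking $i=k$ in \eqref{tail} gives $\varepsilon_k\le Ce_k$ for $k\in G$. Hence \eqref{W} implies
\[
W\le C\Big(\ln N+V+\sum_{k\in G}e_k^2\Big).
\]
It also implies $W\le CN$, because $V\le LN$. Finally, every step satisfies
\[
\sigma_{k+1}\le Cw_ke^{2\kappa w_k}\sigma_k .
\]
For $\omega_k\le\Omega$ this follows from parts (c) and (a) of Lemma \ref{l:decay}. For $\omega_k>\Omega$ it follows from part (a) alone. Multiplying these inequalities and using the arithmetic--geometric mean inequality, we obtain $\sigma_N\le(CW/N)^Ne^{2\kappa W}\sigma_0$. As $\|x^N-x^*\|^2\le CN\sigma_N$, part (c) follows.
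\end{proof}

\begin{theorem}\label{t:point}
If every $\nabla f_j$ is differentiable at the limit $x^*$ of a run, then $\|x^k-x^*\|^{1/k}\to0$.
\end{theorem}

\begin{proof}
Take $A_j^k=\nabla^2f_j(x^*)$, which lies in $\A$. Then $V=0$. By Proposition \ref{p:basic}(a), the numbers $e_k$ with $k\in G$ are bounded by a null sequence that does not depend on $N$. Now apply part (c).
\end{proof}

We now let the comparison matrices move with the scale.

\begin{theorem}\label{t:smooth}
There is a null set $Z\subset\R^n$, depending only on $f_1,\dots,f_m$, such that every run on any problem (MCOP$_v$) with limit outside $Z$ has exponent at least $1/\max\{n,3\}$. If all $g_j=0$, then for each $\lambda\in\Delta_m$ we have $x_\lambda(v)\notin Z$ for almost every $v$.
\end{theorem}

\begin{proof}
Fix $p>\max\{n,3\}$. For each $N$, apply Lemma \ref{l:diff} to $\phi=(\nabla f_1,\dots,\nabla f_m)$ with $\delta=N^{-1/3}$. By the Borel--Cantelli lemma, every point outside a null set $Z_p$ satisfies $Y\le\ln^2N$ for all large $N$. A tilt changes $\phi$ only by a constant, so it does not affect $Y$.

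Consider a run with limit $x^*\notin Z_p$. Let $i(k)$ be the largest $i\ge0$ with $2^{-i}\ge Rr_k$. For the finitely many $k$ with $Rr_k>1$ put $i(k)=0$; these contribute only a constant below. Then $i(k)$ is nondecreasing. By Proposition \ref{p:basic}(b), it takes each value at most $C$ times on $G$. H\"older's inequality therefore gives
\begin{equation}\label{holder}
\sum_{k\in G}\beta_{i(k)}^2\le CN^{1-2/p}Y^{2/p},
\end{equation}
where $\beta_i$ and $Y$ are evaluated at $x^*$.

Let $A_j^k$ be the $j$th block of $\bar T_{i(k)}(x^*)$. It is a mean of the almost everywhere defined Hessian of $f_j$, so it lies in $\A$. Every jump of $\bar T_i$ exceeds $\delta$, so $V\le Y/\delta$. For $k\in G$ with $Rr_k\le1$, Proposition \ref{p:basic}(a) gives $S_k\subset3Q_{i(k)}(x^*)$. Hence $e_k\le C(\beta_{i(k)}+\delta)$. For large $N$ it follows that
\[
\ln N+V+\sum_{k\in G}e_k^2\le C\big(N^{1/3}+N^{1-2/p}\big)\ln^2N\le CN^{1-2/p}\ln^2N .
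\]
By Proposition \ref{p:basic}(c), the exponent is at least $1/p$. Let $Z$ be the union of the sets $Z_p$ along a sequence $p\downarrow\max\{n,3\}$.

If all $g_j=0$, then $x_\lambda(v)\in Z$ implies $v\in\nabla f_\lambda(Z)$. This is a Lipschitz image of a null set, so it is null.
\end{proof}

A nonsmooth term can confine the solutions to a null set, such as a set of sparse vectors. Theorem \ref{t:smooth} may then give no information. The next theorem covers this case.

\begin{theorem}\label{t:comp}
Fix $\lambda\in\Delta_m$. For almost every $v$ the following holds. Suppose that $x^*=x_\lambda(v)$ satisfies
\begin{equation}\label{Q}
x_{\lambda'}(v)=x^*\ \text{ and }\ \lambda_j>0\quad\Longrightarrow\quad\lambda_j'>0\qquad(\lambda'\in\Delta_m,\ j\in\Lambda_m).
\end{equation}
Then every run on (MCOP$_v$) that converges to $x^*$ has exponent at least $1/\max\{n+2,6\}$.
\end{theorem}

Condition \eqref{Q} is automatic if $m=1$, or if $x^*$ has only one weight vector.

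\begin{proof}
Fix $p>\max\{n,4\}$. It suffices to obtain the exponent $1/(p+2)$ for almost every $v$. For each $N$ put
\[
\delta=N^{-1/(p+2)},\qquad K=\exp(\delta^{-2}),\qquad P(z)=\arg\min_x\Big\{F_\lambda(x)+\frac K2\|x-z\|^2\Big\}.
\]
Both $P$ and $I-P$ are nonexpansive. Apply Lemma \ref{l:diff} to $\phi=(P,\nabla f_1\circ P,\dots,\nabla f_m\circ P)$, whose Lipschitz constant is bounded independently of $N$.

\emph{Step 1: the exceptional tilts.} The point $z=x_\lambda(v)+v/K$ satisfies $P(z)=x_\lambda(v)$ and $v=K(z-P(z))$. For $v$ in a fixed ball, $z$ stays in a bounded set that does not depend on $N$. So the tilts in that ball with $Y(z)>\delta^{-2}\ln N$ have measure at most $CK^n\exp(-c\delta^{-2}\ln N)$. This is summable in $N$. Hence, for almost every $v$,
\begin{equation}\label{Y}
Y(z)\le\delta^{-2}\ln N\quad\text{for all large }N.
\end{equation}
Fix such a $v$ and a run as in the statement. From now on $T_i$, $\beta_i$ and $Y$ are evaluated at $z$. Write $F^v_j=F_j-\langle v,\cdot\rangle$, let $u$ refer to $F^v$, and put $\Gamma(x)=F^v_\lambda(x)-F^v_\lambda(x^*)\ge0$.

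\emph{Step 2: $\Gamma(x^k)\le Cu(x^k)$.} By the minimax theorem, $u(x^k)=F^v_{\lambda^k}(x^k)-\min F^v_{\lambda^k}$ for some $\lambda^k\in\Delta_m$. Since $u(x^k)\to0$, every cluster point $\lambda'$ of $\{\lambda^k\}$ satisfies $x_{\lambda'}(v)=x^*$. By \eqref{Q} and compactness, $\lambda^k\succeq c\lambda$ for large $k$. As $F^v(x^*)\preceq F^v(x^k)$, we get
\[
u(x^k)\ge F^v_{\lambda^k}(x^k)-F^v_{\lambda^k}(x^*)\ge c\,\Gamma(x^k).
\]
The remaining finitely many indices have $u(x^k)>0$, so they affect only the constant.

\emph{Step 3: comparison matrices.} Define $i(k)$ as in the previous proof, and write $T_i=(T_i^0,T_i^1,\dots,T_i^m)$ in blocks. Divide the levels into maximal intervals on which $\bar T_i$ is constant. In each interval that contains some $i(k)$ with $k<N$, let $l$ be such a level with the smallest $\beta_l$.

Let $\tilde f_j$ be a mollification of $f_j$ of radius $\delta2^{-l}$. Its Hessians lie in $\A$. By the definition of $\beta_l$ and the Lipschitz continuity of $\nabla f_j$,
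\[
\|\nabla\tilde f_j(x^*+T_l^0h)-\nabla f_j(x^*)-T_l^jh\|\le C(\beta_l+\delta)2^{-l}\quad\text{for }\|h\|\le2^{-l}.
\]
Let $A_j\in\A$ be the mean of $\nabla^2\tilde f_j(x^*+T_l^0h)$ over this ball. The derivative in $h$ of the expression inside the norm has mean $A_jT_l^0-T_l^j$. So the divergence theorem gives $\|A_jT_l^0-T_l^j\|\le C(\beta_l+\delta)$.

Put $A_j^k=A_j$ whenever $i=i(k)$ lies in this interval. For such $i$ we have $\|T_i-T_l\|\le2\delta$ and $\beta_l\le\beta_i$, so
\begin{equation}\label{AT}
\|A_j^kT_i^0-T_i^j\|\le C(\beta_i+\delta).
\end{equation}
There are at most $Y/\delta^2$ changes of interval. Since $\delta^{-6}\le N$, \eqref{Y} gives $V\le CN\delta^2\ln N$.

\emph{Step 4: the errors.} Let $k\in G$, $Rr_k\le1$, $i=i(k)$ and $x\in S_k$. The point $x'=P(z+x-x^*)$ minimizes $F^v_\lambda+\frac K2\|\cdot-x\|^2$, so $\|x'-x\|^2\le2\Gamma(x)/K$. The vectors $x'-x^*$ and $\nabla f_j(x')-\nabla f_j(x^*)$ lie within $\beta_i2^{-i}$ of $T_i^0(x-x^*)$ and $T_i^j(x-x^*)$, respectively. With \eqref{AT}, this gives
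\[
\|\nabla f_j(x)-\nabla f_j(x^*)-A_j^k(x-x^*)\|\le C(\beta_i+\delta)r_k+C\sqrt{\Gamma(x)/K}.
\]
By \eqref{desc} and Step 2, $\Gamma(x)\le C(u(x^k)+r_k^2)$. Suppose that $u(x^k)\le\sqrt K\,u(x^{k+1})$. Then Proposition \ref{p:basic}(a) gives $\Gamma(x)/K\le CNK^{-1/2}r_k^2\le C\delta^2r_k^2$. Therefore $e_k\le C(\beta_{i(k)}+\delta)$.

If more than $2N\delta^2\ln N$ indices $k<N$ have $u(x^k)>\sqrt K\,u(x^{k+1})$, then $u(x^N)\le N^{-N}u(x^0)$. By Theorem \ref{t:global}, this is better than the required bound at the horizon $N$. Otherwise, use $e_k\le2LR$ for those of these indices that lie in $G$. By \eqref{holder} and \eqref{Y},
\[
\ln N+V+\sum_{k\in G}e_k^2\le CN\delta^2\ln N+CN\Big(\frac{\ln N}{N\delta^2}\Big)^{2/p}\le CN\delta^2\ln N .
\]
Proposition \ref{p:basic}(c) now gives $\|x^N-x^*\|\le(C\delta\sqrt{\ln N})^N$.
\end{proof}

\begin{corollary}\label{c:pareto}
For almost every $v$ there is a set $E_v$ of $(m-1)$-dimensional Hausdorff measure zero such that every run on (MCOP$_v$) with limit outside $E_v$ has exponent at least $1/\max\{n+2,6\}$. If all $g_j=0$, the exponent is at least $1/\max\{n,3\}$. If $m=1$, then $E_v$ is empty.
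\end{corollary}

\begin{proof}
The conditions \eqref{Y} and $x_\lambda(v)\notin Z$ are Borel conditions on $(\lambda,v)$. By Fubini's theorem, for almost every $v$ the relevant condition holds for all $\lambda$ outside a null subset $D_v$ of $\Delta_m$. Add the relative boundary of $\Delta_m$ to $D_v$, and put $E_v=\{x_\lambda(v):\lambda\in D_v\}$.

The Pareto set is bounded, and the $F_j$ are Lipschitz on it. So strong convexity gives
\[
\mu\|x_\lambda(v)-x_{\lambda'}(v)\|^2\le C\|\lambda-\lambda'\|\,\|x_\lambda(v)-x_{\lambda'}(v)\| .
\]
Thus $E_v$ is a Lipschitz image of a null set. All weight vectors of a Pareto point outside $E_v$ are strictly positive, so \eqref{Q} holds there. Now apply Theorem \ref{t:comp} or Theorem \ref{t:smooth}.
\end{proof}

The Moreau envelope removes both the exceptional Pareto points and the need for a composite structure.

\begin{corollary}\label{c:moreau}
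Let $F_1,\dots,F_m:\R^n\to\R$ be any strongly convex functions, and let $\bar x\in\R^n$. Put $F_j^v=F_j-\langle v,\cdot\rangle$ and
\[
M_v(x)=\min_z\Big\{\max_j\big(F_j^v(z)-F_j^v(\bar x)\big)+\tfrac12\|z-x\|^2\Big\}.
\]
For almost every $v$, every run of BFGS with backtracking on $M_v$ has exponent at least $1/\max\{n,3\}$. Its limit $x^*$ is a Pareto optimum of $F^v$ with $F^v(x^*)\preceq F^v(\bar x)$.
\end{corollary}

\begin{proof}
The function $M_0$ is strongly convex with a $1$-Lipschitz gradient. Completing the square gives $M_v(x)=M_0(x+v)-\langle v,x+v\rangle+\text{const}$. So each run on $M_v$ is a translate of a run on $M_0-\langle v,\cdot\rangle$, and Corollary \ref{c:pareto} applies with $m=1$. The limit is the unique minimizer of $\max_j(F_j^v-F_j^v(\bar x))$, and therefore has the stated properties.
\end{proof}

\section{A Worst-Case Example}

In this section we show that the exponent $1/n$ cannot be improved. We cover a quadratic with small bumps at all scales. The bumps occupy little volume, so most minimizers avoid them. Nevertheless, a suitable starting point makes every iterate land on one.

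\begin{theorem}\label{t:sharp}
Let $n\ge1$, $\tau\in(0,1)$ and $\epsilon\in(0,\frac12)$. There are $f\in C^2(\R^n)$ with $\|\nabla^2f-I\|\le\epsilon$ everywhere and a set $\mathcal V\subset[0,1]^n$ with $|\mathcal V|\ge1-\epsilon$ such that the following holds. For each $v\in\mathcal V$, Algorithm 1 on (MCOP$_v$) with $f_j=f$, $g_j=0$ and $B_j^0=I$ has a run with unit steps and
\[
\|x^k-x^*\|=k^{-(1/n+o(1))k}.
\]
\end{theorem}

\begin{proof}
The objectives coincide, so we may take $m=1$. The constants in $O(\cdot)$ depend only on $n$. We first choose $h>0$ small in terms of $n$, and then $k_0$ large in terms of $n,h,\tau,\epsilon$. Iterations are numbered from $k_0$.

\emph{Step 1: the function.} For $k\ge k_0$ put
\[
a_k=\frac1{\ln k},\quad\delta_k=\frac{k^{-1/n}}{\ln^4k},\quad\ell_{k_0}=1,\quad\ell_{k+1}=\delta_k\ell_k,\quad R_k=\ell_{k+1}\ln^2k,\quad Z_k=h\ell_k\mathbb Z^n .
\]
We may assume $4R_k<h\ell_k$. Call $z\in Z_k$ \emph{free} if the closed ball of radius $2R_k$ about $z$ meets no closed ball of radius $2R_i$ about a point of $Z_i$, for $k_0\le i<k$. Fix a smooth function $\chi$ supported in $\{\|x\|<2\}$, with $\chi(x)=\frac12\|x\|^2$ for $\|x\|\le1$. Define
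\[
f(x)=\tfrac12\|x\|^2+\sum_{k\ge k_0}\ \sum_{z\in Z_k\text{ free}}a_kR_k^2\,\chi\Big(\frac{x-z}{R_k}\Big).
\]
The supports are disjoint and $a_k\to0$. So the series converges uniformly with two derivatives, and $\|\nabla^2f-I\|=O(a_{k_0})$.

Let $\mathcal V$ consist of the $v\in[0,1]^n$ with $\operatorname{dist}(v,Z_k)\ge3R_k$ for all $k\ge k_0$. Its complement in the cube has measure at most
\[
\sum_{k\ge k_0}O\Big(\frac{R_k^n}{h^n\ell_k^n}\Big)=\sum_{k\ge k_0}O\Big(\frac1{h^nk\ln^{2n}k}\Big)\le\epsilon .
\]
Fix $v\in\mathcal V$. Then $\nabla f(v)=v$, so $x^*=v$. Every $z\in Z_k$ with $\|z-v\|\le2\ell_k$ is free, because $R_i>2\ell_k+2R_k$ for $i<k$.

We shall choose unit vectors $p_k$. Let $z_k$ be a point of $Z_k$ nearest to $v+\ell_kp_k$, and let $D_k$ be the closed ball of radius $R_k$ about $z_k$. For $x\in D_k$,
\begin{equation}\label{grad}
\begin{gathered}
x-v=\ell_k(p_k+O(h)),\\
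\nabla f(x)-v=x-v+a_k(x-z_k)=\ell_k(p_k+O(h)).
\end{gathered}
\end{equation}
We also construct maps $\mathcal E_k$ from $D_k$ to the symmetric matrices such that
\begin{equation}\label{ind}
\|\mathcal E_k\|_F\le120\sqrt n\,\delta_k,\qquad\operatorname{Lip}(\mathcal E_k)\le\sqrt{\delta_k}/\ell_k .
\end{equation}
Each $x\in D_k$ will be reached at iteration $k$ by unit BFGS steps, with matrix $I+\mathcal E_k(x)$. We start with any $p_{k_0}$ and with $\mathcal E_{k_0}=0$.

\emph{Step 2: one iteration.} Assume \eqref{ind} at stage $k$, and let $p_{k+1}$ be any unit vector. The unit step from $x\in D_k$ leads to $x'\in D_{k+1}$ exactly when
\[
x=z_k-a_k^{-1}\big(x'-v+\mathcal E_k(x)(x'-x)\big).
\]
The right side lies within $O(\ell_{k+1}\ln k)\le R_k$ of $z_k$. Its Lipschitz constant in $x$ is $O(\sqrt{\delta_k}\ln k)\le\frac12$, and its Lipschitz constant in $x'$ is at most $2\ln k$. By the contraction principle there is a unique solution $x=\xi_k(x')\in D_k$, and $\operatorname{Lip}(\xi_k)\le4\ln k$.

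Let $I+\mathcal E_{k+1}(x')$ be the BFGS update of $B=I+\mathcal E_k(x)$ with $s=x'-x$ and $y=\nabla f(x')-\nabla f(x)$. The update is a smooth function of $(B,s/\ell_k,y/\ell_k)$, and this triple is within $O(h)$ of $(I,-p_k,-p_k)$. Hence
\[
\operatorname{Lip}(\mathcal E_{k+1})=O\Big(\frac{\ln k}{\ell_k}\Big)=O\Big(\frac{\delta_k\ln k}{\ell_{k+1}}\Big)\le\frac{\sqrt{\delta_{k+1}}}{\ell_{k+1}} .
\]
This is the second bound in \eqref{ind} at stage $k+1$.

Put $E_k=\mathcal E_k(z_k)$. On $D_k$ we have $\|\mathcal E_k-E_k\|_F\le\delta_k^{3/2}\ln^2k\le h\delta_k$. The step equation gives $y=Bs+\nabla f(x')-v$. Expand $yy^T/s^Ty$ to first order about $y=Bs$ and use \eqref{grad}. This yields
\begin{equation}\label{E}
E_{k+1}=E_k-\delta_k\big(\Pi(p_k,p_{k+1})+O(h)\big),\qquad\Pi(p,p')=p\,p'^T+p'p^T-(p^Tp')pp^T .
\end{equation}
Note that $\Pi$ is odd in $p'$, that $\Pi(p,p)=pp^T$, and that $\|\Pi\|_F\le3$.

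\emph{Step 3: the directions.} We maintain $\|E_k\|_F\le110\sqrt n\,\delta_k$ whenever $k-k_0$ is even. By \eqref{E}, this gives the first bound in \eqref{ind} at stages $k$ and $k+1$.

At such a stage, let $b$ be an eigenvalue of $E_k$ of largest modulus. Let $p_{k+1}$ be a unit eigenvector for $b$, with its sign chosen so that $\langle E_k,\Pi(p_k,p_{k+1})\rangle\ge0$. Put $p_{k+2}=p_{k+1}$ if $b\ge0$, and $p_{k+2}=-p_{k+1}$ otherwise. We have $|b|\ge\|E_k\|_F/\sqrt n$ and $\delta_{k+1}/\delta_k\to1$. For small $h$, two applications of \eqref{E} therefore give
\[
E_{k+2}=E_k-\delta_kX,\qquad\|X\|_F\le7,\qquad\langle E_k,X\rangle\ge\frac{\|E_k\|_F}{2\sqrt n}.
\]
If $\|E_k\|_F\ge100\sqrt n\,\delta_k$, then $\|E_{k+2}\|_F^2\le\|E_k\|_F^2-51\delta_k^2$. Otherwise $\|E_{k+2}\|_F\le107\sqrt n\,\delta_k$. In both cases $\|E_{k+2}\|_F\le110\sqrt n\,\delta_{k+2}$, since $k_0$ is large. This closes the induction.

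\emph{Step 4: the run.} The sets $\xi_{k_0}\circ\cdots\circ\xi_{k-1}(D_k)$ are nonempty, compact and nested. Start from a point in their intersection, with the matrix $I$. Then the unit-step iterates satisfy $x^k\in D_k$ for all $k$. Both $B^k$ and $\nabla^2f$ are within $O(a_{k_0})$ of $I$. So a unit step changes $f-\langle v,\cdot\rangle$ by $\theta_k(1+O(a_{k_0}))$, and it satisfies \eqref{armijo}. Finally, $\|x^k-v\|=\ell_k(1+O(h))$ and
\[
\ln\ell_k=\sum_{i=k_0}^{k-1}\ln\delta_i=-\Big(\frac1n+o(1)\Big)k\ln k .\qedhere
\]
\end{proof}

These runs pass the monotone test with unit steps, so they also pass the nonmonotone test of \cite{J} for every averaging weight. Moreover, $B^k\to I=\nabla^2f(x^*)$. The exponent $1/n$ therefore cannot be improved even under the hypotheses of the superlinear theorem in \cite{J}.

\section{Conclusions}

We have shown that Lipschitz gradients and strong convexity generically suffice for superlinear convergence of the unmodified proximal BFGS method, with an explicit rate. The same holds for BFGS on the Moreau envelope of a scalarized MCOP. For smooth problems in dimension $n\ge3$, the best rate that holds for almost every tilt, over all initial data, is $k^{-(1/n+o(1))k}$.

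The results are asymptotic and assume that the subproblems are solved exactly. We have not determined the exact exponent for smooth problems with $n\le2$. For general nonsmooth terms it lies between $1/\max\{n+2,6\}$ and $1/n$. The upper bounds on the error use the monotone line search, and their extension to a positive averaging weight is open. For $m\ge2$ it is also open whether a random starting point avoids the exceptional Pareto points almost surely.

\end{document}
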